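# SUBSPACE ESTIMATION WITH LARGE ARRAYS: THE CAUSAL SIGNALS CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The improved subspace estimator of Vallet, Loubaton and Mestre (G-MUSIC) treats the source signals as deterministic. This covers random signals that are independent of the noise, but leaves out systems with feedback. Here the $K$ signals may be arbitrary functions of the past noise. The noise is a conditionally white martingale difference sequence satisfying a Hanson–Wright inequality, and the numbers $M<N$ of sensors and snapshots are comparable. For bounded signal eigenvalues and $K=o(N)$, we prove that the largest sample eigenvalues undergo the usual phase transition. For i.i.d. sub-Gaussian noise and fixed $K$, we locate the transition down to the Tracy–Widom scale. When the signal eigenvalues range over a fixed interval above the threshold, G-MUSIC estimates a quadratic form of the noise projector with error $O(\sqrt{K/N})$. For $K\ge2$, no estimator has a better rate uniformly over all steering matrices. Uniformly consistent estimation is therefore possible if and only if $K=o(N)$, whereas deterministic signals allow $K$ to be proportional to $N$.

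***Index Terms*—** DoA, Large Random Matrix Theory, G-MUSIC, feedback, minimax estimation

## 1. INTRODUCTION

When the number $M$ of sensors is comparable to the number $N$ of snapshots, the MUSIC localization function is biased. Mestre and Lagunas [2] removed the bias for temporally i.i.d. sources. Vallet, Loubaton and Mestre [1] wanted a method that needs no statistical assumption on the sources, and modelled them as unknown deterministic sequences. The eigenvalue separation that they conjectured was proved in [3] for Gaussian noise; see [4] for non-Gaussian noise. Under separation and in Gaussian noise, their estimator fluctuates at scale $N^{-1/2}$, even if the number $K$ of sources is proportional to $N$ [6].

To treat a random signal as deterministic, one conditions on it. This preserves the law of the noise only if signal and noise are independent. They are not independent when a transmitter adapts its waveform to what the array has received, or when the data follow a reduced-rank autoregression. The standard theory of low-rank signals [7, 8, 9] also takes the signal independent of the noise. Likewise, the underlying resolvent estimates [5, 10], including the recent one for dependent coordinates [11], concern deterministic test vectors.

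We determine how far independence can be replaced by causality, meaning that the signal at time $n$ may depend in any way on the noise before time $n$. We assume a deterministic steering matrix, bounded signal eigenvalues, and conditionally white noise whose quadratic forms concentrate. If $K=o(N)$, feedback changes neither the detection threshold nor the first-order positions of the largest eigenvalues. Above the threshold, the estimator of [1] has error $O(\sqrt{K/N})$ without any modification. This rate is optimal when the steering matrix is unrestricted. For $K$ proportional to $N$, one step of feedback then makes it impossible even to test whether a given vector lies in the signal subspace. We know of no earlier result of either kind for arbitrary causal signals.

The main tool is a resolvent estimate for test vectors whose coordinates are chosen sequentially from the past noise. Its proof adds one snapshot at a time while moving the spectral parameter. This is a discrete form of the method of characteristics, for which see [12]. We bound the noise spectrum by the barrier method of [13, 14], with the regularity shifts of [15]. A related loss, by the square root of the dimension, is known for one coefficient in adaptive linear regression [16, 17]. There the design is observed and the error is normalized by the realized design.

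Section 2 sets out the model and the main theorem. Section 3 proves the resolvent estimate, and section 4 applies it to the sample eigenvalues. Sections 5 and 6 give the upper and lower bounds on the estimation error.

## 2. THE ADDRESSED PROBLEM

The observations are
$$y_n=As_n+v_n\in\mathbb C^M,\qquad n=1,\dots,N, \tag{1}$$
or $Y=AS+V$ in matrix form. The $M\times K$ matrix $A$ is deterministic, of rank $K<M$. The ratio $c=M/N$ stays in $[c_0,1-c_0]$ for a fixed $c_0>0$. The noise variance is known and normalized to $1$.

Let $(\mathcal F_n)_{n\ge0}$ be a filtration, and write $\mathbb E_n$ for the expectation given $\mathcal F_{n-1}$. A sequence is *predictable* if its $n$-th term is $\mathcal F_{n-1}$-measurable.

**Assumption 1** *The sequence $(s_n)$ is predictable, and $v_n$ is $\mathcal F_n$-measurable.*

**Assumption 2** *Almost surely, the conditional law of $v_n$ given $\mathcal F_{n-1}$ has mean $0$ and covariance $I$, and for all matrices $D$ and all $t>0$,*
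$$\mathbb P\left(|v_n^HDv_n-\operatorname{Tr}D|>t\mid\mathcal F_{n-1}\right)\le2\exp\left(-\kappa\min\left(\frac{t^2}{\|D\|_F^2},\frac t{\|D\|}\right)\right). \tag{2}$$

Inequality (2) is the Hanson–Wright inequality [18]. It holds, for example, when $v_n$ is independent of $\mathcal F_{n-1}$ and its real coordinates are independent and uniformly sub-Gaussian. The *Gaussian case* is that in which $v_n\sim\mathcal{CN}(0,I)$ independently of $\mathcal F_{n-1}$. We fix $\kappa>0$ small enough to include it. Signals independent of the noise are covered by making $S$ measurable with respect to $\mathcal F_0$.

Put
$$R=\frac1NASS^HA^H,\qquad \hat R=\frac1NYY^H .$$
Their eigenvalues, in *decreasing* order, are denoted by $\lambda_j$ and $\hat\lambda_j$. Note that $R$ is random and depends on the noise. Let $\Pi$ be the projector on the orthogonal complement of the range of $A$. As in [1], the quantity to estimate is
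$$\eta=b^H\Pi b,$$
where $b$ is a given unit vector. Define
$$\hat G(z)=(z-\hat R)^{-1},\qquad \hat g=\frac1N\operatorname{Tr}\hat G,\qquad \hat w(z)=z(1-\hat g)^2-(1-c)(1-\hat g).$$
The G-MUSIC estimator [1, eq. (26)] is
$$\hat\eta=\sum_{x<\hat\lambda_K}\operatorname*{Res}_{z=x}\ \frac{b^H\hat G(z)b}{1-\hat g(z)}\,\hat w'(z). \tag{3}$$
All poles of this rational function are real. They are eigenvalues of $\hat R$ or zeros of $1-\hat g$.

Fix $0<\lambda_-<\lambda_+$. Let $\mathcal P_K$ be the class of all models (1), with any $A$, that satisfy Assumptions 1 and 2 and have $\lambda_-\le\lambda_K\le\lambda_1\le\lambda_+$ almost surely. Our main result is the following.

**Theorem 1** *Let $\delta>0$ and suppose that $\lambda_-\ge\sqrt c+\delta$. There is a constant $C$, depending only on $c_0,\kappa,\delta,\lambda_\pm$, such that for all $2\le K<M$,*
$$\frac1C\sqrt{\frac KN}\ \le\ \inf_{\tilde\eta}\sup_{\mathcal P_K}\mathbb E|\tilde\eta-\eta|\ \le\ \sup_{\mathcal P_K}\mathbb E\min(|\hat\eta-\eta|,1)\ \le\ C\sqrt{\frac KN},$$
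*where the infimum is over all estimators $\tilde\eta(Y)$.*

Below, $C$ denotes constants that depend only on the fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-q})$ for every $q$, uniformly over the models considered.

## 3. THE RESOLVENT OF THE NOISE ALONG PREDICTABLE VECTORS

Put $u_n=v_n/\sqrt N$ and $\Sigma_n=\sum_{m\le n}u_mu_m^H$. We begin with three preparatory lemmas, proved by known methods.

Call an adapted sequence $\zeta_n\ge0$ *conditionally sub-Gaussian* if $\mathbb E_n\exp(\zeta_n^2/C)\le2$. By (2), for predictable $x$ and $D$ this is the case for
$$\frac{|x^Hv_n|}{\|x\|},\qquad \left(\frac{|v_n^HDv_n-\operatorname{Tr}D|}{\|D\|_F}\right)^{1/2},\qquad \sqrt N\min\left(\left|u_n^HDu_n-\tfrac1N\operatorname{Tr}D\right|,1\right), \tag{4}$$
the last one provided that $\|D\|\le C$.

**Lemma 1** *Let $(\xi_n)$ be adapted, with $|\xi_n|\le a_n\zeta_n+a_n'\zeta_n^2$ and $\zeta_n$ conditionally sub-Gaussian. Suppose that $a_n,a_n'\ge0$ are predictable, that $\sum(a_n^2+a_n'^2)\le\sigma_1^2$, and that $a_n'\le\sigma_2$, with $\sigma_1,\sigma_2$ deterministic. Then*
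$$\mathbb P\left(\Big|\sum_n(\xi_n-\mathbb E_n\xi_n)\Big|>C(\sigma_1\sqrt t+\sigma_2t)\right)\le4e^{-t}.$$

**Proof:** Treat the real and imaginary parts separately. For real $\xi_n$ and $|\theta|\le1/(C\sigma_2)$, symmetrization and convexity give
$$\mathbb E_ne^{\theta(\xi_n-\mathbb E_n\xi_n)}\le\tfrac12\mathbb E_n\cosh(4\theta a_n\zeta_n)+\tfrac12\mathbb E_n\cosh(4\theta a_n'\zeta_n^2)\le e^{C\theta^2(a_n^2+a_n'^2)}.$$
The last step follows by expanding $\cosh$ and using $\mathbb E_n\zeta_n^{2j}\le2C^jj!$. Apply Chernoff's bound to the resulting exponential supermartingale. ∎

**Lemma 2** *For each $\epsilon>0$, w.o.p., $\|\Sigma_n\|\le(\sqrt c+\sqrt{n/N})^2+\epsilon$ for all $n\le N$.*

**Proof:** Fix $\rho\in(0,1)$ and $0<\epsilon'<1-\rho$, and put $d=N^{-2/3}$. We move a barrier $x>\|\Sigma_n\|$ so that the potential $\operatorname{Tr}(x-\Sigma_n)^{-1}$ never increases. Initially $x=c/\rho$, and the potential is $N\rho$. Step $n$ has two parts.

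(a) If $x-\|\Sigma_{n-1}\|<d$, raise $x$ by $d$. This lowers the largest term of the potential by at least $1/(2d)$. In either case, $G=(x-\Sigma_{n-1})^{-1}$ is now predictable, with $\|G\|\le1/d$, $\operatorname{Tr}G\le N\rho$ and $\|G\|_F^2\le N/d$.

(b) Add $u_nu_n^H$, and raise $x$ by
$$\Delta=\frac{\chi_n}{N(1-\rho-\epsilon')},\qquad \chi_n=\frac{v_n^HG^2v_n}{\operatorname{Tr}G^2}.$$

By (2), w.o.p. we have $u_n^HGu_n\le\rho+\epsilon'/2$ and $\chi_n\le N^{1/6}$. If either bound fails, stop the construction and set all later $\chi_m$ equal to $1$.

Otherwise $\Delta/d=O(N^{-1/6})$. The matrix $G'=(x+\Delta-\Sigma_{n-1})^{-1}$ commutes with $G$ and satisfies $(1-\Delta/d)G\preceq G'\preceq G$. Since $u_n^HG'u_n<1$, we have $x+\Delta>\|\Sigma_n\|$. By the Sherman–Morrison formula, the potential changes by
$$\frac{u_n^HG'^2u_n}{1-u_n^HG'u_n}-\Delta\operatorname{Tr}GG'\le u_n^HG^2u_n\left(\frac1{1-\rho-\epsilon'/2}-\frac{1-\Delta/d}{1-\rho-\epsilon'}\right),$$
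which is nonpositive for large $N$.

The potential is positive, so there are at most $2Nd$ moves of type (a). Their total length is at most $2N^{-1/3}$. Also $\mathbb E_n\chi_n=1$, and $\sqrt{\chi_n}$ is conditionally sub-Gaussian by (4). Lemma 1 gives $\sum_{m\le n}\chi_m\le n+\epsilon'N$ for all $n$, w.o.p. Hence
$$\|\Sigma_n\|\le\frac c\rho+\frac{n/N+\epsilon'}{1-\rho-\epsilon'}+2N^{-1/3}.$$
Finally, $\inf_\rho\{c/\rho+t/(1-\rho)\}=(\sqrt c+\sqrt t)^2$. By compactness in $(c,t)$, finitely many pairs $(\rho,\epsilon')$ suffice. ∎

For a complex parameter $w$, define
$$g=\frac c{c+w},\qquad h=\frac1{1-g}=1+\frac cw,\qquad z_n=c+w+\frac nNh.$$
The path $(z_n)$ ends at
$$z_N=\phi(w):=\frac{(w+1)(w+c)}w .$$
Along this path, put
$$G_n=(z_n-\Sigma_n)^{-1},\qquad Q_n=(z_n-\Sigma_{n-1})^{-1},\qquad\gamma_n=u_n^HQ_nu_n.$$
The matrix $Q_n$ is predictable, and
$$Q_n-G_{n-1}=-\frac hNQ_nG_{n-1},\qquad G_n=Q_n+\frac{Q_nu_nu_n^HQ_n}{1-\gamma_n},\qquad\frac1{1-\gamma_n}=1+u_n^HG_nu_n. \tag{5}$$
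Let $\mathcal D_n(\delta)=\{w:|w|\le1/\delta,\ \operatorname{Re}w\ge\sqrt{cn/N}+\delta\}$. These convex sets decrease with $n$.

**Lemma 3** *For each $\delta>0$ there is an event $\mathcal E(\delta)$ of overwhelming probability, determined by the noise, on which $\|\Sigma_N\|\le5$ and the following holds for all $n\le N$ and $w\in\mathcal D_n(\delta)$. The point $z_n$ is at distance at least $1/C$ from $(-\infty,\|\Sigma_n\|]$, and*
$$\left|\tfrac1N\operatorname{Tr}G_n-g\right|+\left|\tfrac1N\operatorname{Tr}Q_n-g\right|\le CN^{-1/2}.$$

**Proof:** With $t=n/N$, we have $z_n-(\sqrt c+\sqrt t)^2=(w-\sqrt{ct})^2/w$. Its imaginary part is $(1-ct/|w|^2)\operatorname{Im}w$. It is therefore real only for real $w$, and it is then positive. Compactness and Lemma 2 give the distance bound. Thus $G_n$, $Q_n$ and $(1-\gamma_n)^{-1}$ are bounded, and $\|Q_n-G_{n-1}\|\le C/N$.

Fix $n$ and $w\in\mathcal D_n(\delta)$. For $m\le n$, put
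$$\Lambda_m=\left|\tfrac1N\operatorname{Tr}G_m-g\right|,\qquad e_m=\sum_{j=1}^2\left|u_m^HQ_m^ju_m-\tfrac1N\operatorname{Tr}Q_m^j\right|.$$
By (5),
$$\operatorname{Tr}G_m-\operatorname{Tr}G_{m-1}=\frac{u_m^HQ_m^2u_m}{1-\gamma_m}-\frac hN\operatorname{Tr}Q_mG_{m-1}.$$
Moreover,
$$\frac1{1-\gamma_m}-h=\frac{h(\gamma_m-g)}{1-\gamma_m}. \tag{6}$$
It follows that $\Lambda_m\le(1+C/N)\Lambda_{m-1}+C(e_m+1/N)/N$, with $\Lambda_0=0$.

On the predictable event $\|Q_m\|\le C$, the variable $(\sqrt Ne_m)^{1/2}$ is conditionally sub-Gaussian by (4). Lemma 1 gives $\sum_me_m\le C\sqrt N$ w.o.p., and so $\Lambda_n\le CN^{-1/2}$. Take a union bound over $n$ and over a $1/N$-net of $\mathcal D_n(\delta)$. The normalized traces are Lipschitz in $w$, so the bound extends to all $w$. ∎

We now come to the central estimate. Let $x_0$ be deterministic with $\|x_0\|\le1$, and let $(p_n)$ be predictable scalars with $\sum|p_n|^2\le1$. Put
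$$x_n=x_0+\sum_{m\le n}p_mu_m,\qquad f_n=x_n^HG_nx_n-\frac{\|x_0\|^2}{c+w}-\frac cw\sum_{m\le n}|p_m|^2 . \tag{7}$$

**Theorem 2** *For $w\in\mathcal D_N(\delta)$ and $t\ge1$,*
$$\mathbb P\left(\mathcal E(\delta)\cap\left\{|f_N|>C\sqrt{t/N}\right\}\right)\le8e^{-t}.$$

**Proof:** Write $x=x_{n-1}$ and
$$\alpha_n=x^HQ_nu_n,\qquad\beta_n=u_n^HQ_nx,\qquad X_n=(\alpha_n+\bar p_n)(\beta_n+p_n).$$
Expanding with (5) gives
$$x_n^HG_nx_n+|p_n|^2=x^HQ_nx+\frac{X_n}{1-\gamma_n}.$$
Because $p_n$ is predictable, $\mathbb E_nX_n=|p_n|^2+x^HQ_n^2x/N$. Using the first identity of (5) twice, we obtain $f_0=0$ and
$$f_n-f_{n-1}=h(X_n-\mathbb E_nX_n)+\left(\frac1{1-\gamma_n}-h\right)X_n-\frac{h^2}{N^2}x^HQ_n^2G_{n-1}x. \tag{8}$$

On $\mathcal E(\delta)$ we have $\|x_n\|\le1+\sqrt5$ and $|f_N|\le C$, so we may assume that $t\le N$. Let $I_n$ be the indicator of the predictable event that $\|x_{n-1}\|$, $\|Q_n\|$ and $|\frac1N\operatorname{Tr}Q_n-g|$ obey the bounds that they have on $\mathcal E(\delta)$. All $I_n$ equal $1$ on $\mathcal E(\delta)$. By (4),
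$$\zeta_n=I_n\sqrt N\left(|\alpha_n|+|\beta_n|+\min(|\gamma_n-g|,1)\right)$$
is conditionally sub-Gaussian. Define
$$\xi_n=I_n(X_n-|p_n|^2),\qquad\xi_n'=I_n\min(|\gamma_n-g|,1)\left(|\alpha_n|^2+|\beta_n|^2+|p_n|^2\right).$$
Both are bounded in modulus by $|p_n|\zeta_n/\sqrt N+\zeta_n^2/N$. Lemma 1 applies with $\sigma_1^2=2/N$ and $\sigma_2=1/N$. Outside an event of probability $8e^{-t}$, both centered sums are therefore at most $C\sqrt{t/N}$. Furthermore,
$$\sum_n\mathbb E_n\xi_n'\le C\sum_n\left(N^{-3/2}+|p_n|^2N^{-1/2}\right)\le CN^{-1/2}.$$

On $\mathcal E(\delta)$, the first term of (8) equals $h(\xi_n-\mathbb E_n\xi_n)$. The second has modulus at most $C\xi_n'$, by (6). The third is $O(N^{-2})$. Summing over $n$ completes the proof. ∎

## 4. THE EIGENVALUES OF MATRIX $\hat R$

In this section and the next, we assume that $\|R\|\le\lambda_+$ almost surely. If this bound holds only on an event, switch the sources off just before the partial sum defining $R$ would violate it. This rule is predictable, so the conclusions hold on that event.

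Let $U$ be a deterministic $M\times L$ matrix with orthonormal columns, $L\le K+1$, whose range contains that of $A$. Put
$$W=V/\sqrt N,\qquad P=S^HA^HU/\sqrt N,\qquad\Gamma=P^HP=U^HRU .$$
Then $Y/\sqrt N=W+UP^H$, and the rows of $P$ are predictable. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $WW^H=\Sigma_N$. Define
$$H(z)=\begin{pmatrix}zI&-W\\-W^H&I\end{pmatrix},\qquad Z=\begin{pmatrix}U&0\\0&P\end{pmatrix},\qquad J=\begin{pmatrix}0&I_L\\I_L&0\end{pmatrix},$$
$$F(z)=Z^HH(z)^{-1}Z,\qquad F_0(w)=\begin{pmatrix}(wh)^{-1}I_L&0\\0&h\Gamma\end{pmatrix}.$$
Replacing $W$ by $Y/\sqrt N$ in $H$ gives $H-ZJZ^H$. For $q=(q_1,q_2)\in\mathbb C^{2L}$, block inversion yields
$$q^HF(z)q=\|Pq_2\|^2+(Uq_1+WPq_2)^H(z-\Sigma_N)^{-1}(Uq_1+WPq_2). \tag{9}$$
We write $\varepsilon_t=\sqrt{(K+t)/N}$ for $t\ge0$.

**Proposition 1** *For $\delta\in(0,1)$,*
$$\mathbb P\left(\mathcal E(\delta/2)\cap\Big\{\sup_{w\in\mathcal D_N(\delta)}\|F(\phi(w))-F_0(w)\|>C\varepsilon_t\Big\}\right)\le e^{-t}.$$

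**Proof:** Let $E(w)=F(\phi(w))-F_0(w)$. Since $wh=c+w$, (9) shows that $q^HE(w)q$ is the quantity $f_N$ for $x_0=Uq_1$ and $p=Pq_2$. For a deterministic unit vector $q$, Theorem 2 applies after rescaling by a constant.

The norm $\|E(w)\|$ is at most $4\max|q^HE(w)q|$ over a $1/8$-net of the unit sphere, and such a net can be chosen with at most $17^{4L}$ points. A union bound and integration of the tail give
$$\mathbb E\left[1_{\mathcal E(\delta/2)}\exp\left(N\|E(w)\|^2/C\right)\right]\le e^{CK},\qquad w\in\mathcal D_N(\delta/2).$$
On $\mathcal E(\delta/2)$ the function $E$ is holomorphic in this region. By the mean value property, $\sup_{\mathcal D_N(\delta)}\|E\|^2$ is at most $C$ times the area average of $\|E\|^2$ over $\mathcal D_N(\delta/2)$. Jensen's and Markov's inequalities finish the proof. ∎

**Lemma 4** *Take $L=K$. Let $x\in\mathbb R$ differ from every $\ell_j$, and let $w\in[\sqrt c,\lambda_++2]$. If $\|F(x)-F_0(w)\|\le e<1$, then*
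$$\#\{j\le K:\lambda_j>w+Ce\}\le\#\{j:\hat\lambda_j>x\}-\#\{j:\ell_j>x\}\le\#\{j\le K:\lambda_j\ge w-Ce\}.$$

**Proof:** Let $n_-$ count negative eigenvalues. By Schur complements, $n_-(H(x))=\#\{\ell_j>x\}$ and $n_-(H(x)-ZJZ^H)=\#\{\hat\lambda_j>x\}$. Computing the inertia of $\begin{pmatrix}H(x)&Z\\Z^H&J\end{pmatrix}$ from each diagonal block gives
$$\#\{\hat\lambda_j>x\}-\#\{\ell_j>x\}=n_-(J-F(x))-K .$$
The matrix $J-F_0(w)$ is unitarily equivalent to the direct sum of the blocks
$$\begin{pmatrix}-1/(wh)&1\\1&-h\lambda_j\end{pmatrix},\qquad j\le K.$$
Each block has determinant $\lambda_j/w-1$ and one eigenvalue in $[-C,-1]$. Its other eigenvalue thus has the sign of $w-\lambda_j$ and modulus at least $|w-\lambda_j|/C$. Weyl's inequality gives the result. ∎

We can now show that the phase transition of [7, 8] holds for causal signals.

**Theorem 3** *Let $\delta\in(0,1/2]$. There are $C$ and an event $\mathcal E$ of overwhelming probability with the following property. If $\varepsilon_t\le1/C$, then on $\mathcal E$, outside a set of probability $e^{-t}$, we have for all $j$*
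$$|\hat\lambda_j-\phi(\lambda_j)|\le C\varepsilon_t\quad\text{if }\lambda_j\ge\sqrt c+\delta,\qquad\quad\hat\lambda_j\le\phi(\sqrt c+\delta)+C\varepsilon_t\quad\text{otherwise.}$$
*If $K/N\to0$, then $\max_{j\le K+1}|\hat\lambda_j-\phi(\max(\lambda_j,\sqrt c))|\to0$ in probability.*

**Proof:** Apply Proposition 1 on a region containing $[\sqrt c+\delta/2,\lambda_++2]$. On this interval $\phi$ is increasing and Lipschitz, and $\phi(w)>\ell_1$ by Lemma 3. Use Lemma 4 with $x=\phi(w)$. For a large enough constant $C'$, the choices $w=\lambda_j\pm C'\varepsilon_t$ give the first bound, and $w=\sqrt c+\delta+C'\varepsilon_t$ gives the second.

Since $\delta$ is arbitrary, the last assertion only requires $\hat\lambda_{K+1}\ge(1+\sqrt c)^2-o_P(1)$. The function $g/c$ is the Cauchy transform of the Marchenko–Pastur law at $\phi(w)$. Lemma 3 therefore shows that the empirical distribution of the $\ell_j$ approaches that law, whose right edge is $(1+\sqrt c)^2$. Weyl's inequality for singular values gives $\hat\lambda_{K+1}\ge\ell_{2K+1}$, and the claim follows. ∎

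In particular, if $K=o(N)$ and $\lambda_K\ge\sqrt c+\delta$, exactly $K$ eigenvalues detach to the right of the noise cluster. This is the part of Conjecture 1 of [1] that the estimator needs.

**Remark:** Causality cannot simply be dropped. Take $K=1$, $\|A\|=1$ and Gaussian noise. Let $S=\sqrt{\lambda N}p^H$, where $p$ is the top right singular vector of $\Pi V$. Since $p$ is independent of $A^HV$,
$$\hat\lambda_1\ge\|Yp\|^2/N=(1+\sqrt c)^2+\lambda+o_P(1).$$
This exceeds the value in Theorem 3 for every $\lambda>0$.

For i.i.d. noise, identity (8) also works at the scale of the edge fluctuations.

**Theorem 4** *Suppose in addition that $K$ is fixed and that the entries of $V$ are i.i.d. with a fixed sub-Gaussian law. Let $\epsilon\in(0,1/3)$ and $r=\#\{j:\lambda_j>\sqrt c\}$. W.o.p., if no $\lambda_j$ is within $N^{-1/3+\epsilon}$ of $\sqrt c$, then*
$$|\hat\lambda_{r+1}-\ell_1|\le3N^{-2/3-\epsilon/10},$$
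*and, when $r\ge1$, $\hat\lambda_r\ge(1+\sqrt c)^2+N^{-2/3+2\epsilon/5}$.*

Outside this critical window, $\hat\lambda_{r+1}$ thus inherits any Tracy–Widom limit of $\ell_1$ (see [19]), whatever the feedback. The last step of the proof adapts the eigenvalue sticking argument of [9].

**Proof:** Let $x_+=(1+\sqrt c)^2$, and let $W_n$ consist of the first $n$ columns of $W$. We use two facts about the noise alone [10, Theorems 2.4 and 2.10]. Each holds w.o.p. for any fixed $\tau'>0$.

(a) Let $N/2\le n\le N$, $|z|\asymp1$ and $\operatorname{Im}z\ge N^{-2/3}$. Let $m$ be the Cauchy transform of the Marchenko–Pastur law associated with $W_n^HW_n$. Then
$$\left|[(z-W_n^HW_n)^{-1}]_{nn}-m(z)\right|\le N^{\tau'}\left(\sqrt{\frac{|\operatorname{Im}m(z)|}{N\operatorname{Im}z}}+\frac1{N\operatorname{Im}z}\right).$$

(b) We have $|\ell_1-x_+|\le N^{-2/3+\tau'}$, and at most $N^{2\tau'}$ of the $\ell_j$ exceed $x_+-2N^{-2/3+\tau'}$.

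*Step 1: the path.* Put
$$\tau=\epsilon/5,\qquad\omega=N^{-1/3+\tau},\qquad w=\sqrt c+(1+i)\omega,\qquad\psi_n=(N\omega+N-n)^{-1/2}.$$
Then $\psi_N=N^{-3\tau/2}\omega$ and $\operatorname{Im}z_n\asymp\omega(\omega+1-n/N)$. Consequently,
$$\frac\omega{N\operatorname{Im}z_n}\asymp\psi_n^2,\qquad\frac1{N\operatorname{Im}z_n}\le C\psi_n,\qquad\sum_n\psi_n^3\le C\psi_N,\qquad\sum_n\psi_n^4\le C\psi_N^2.$$
We claim that w.o.p., for all $n$,
$$|(1-\gamma_n)^{-1}-h|\le N^{\tau/10}\psi_n. \tag{10}$$
For $n\le N/2$, the point $w$ lies in $\mathcal D_n(\delta)$ for a fixed $\delta$, and (10) follows from Lemma 3, (2) and (6). For $n\ge N/2$ it follows from (a), because
$$(1-\gamma_n)^{-1}=z_n[(z_n-W_n^HW_n)^{-1}]_{nn},\qquad m(z_n)=\frac1{w+n/N}=\frac h{z_n}.$$

*Step 2: predictable vectors.* We show that $|f_N|\le\omega$ w.o.p., with $f_n$ as in (7). Let $I_n$ be the indicator of the predictable event $\max_{m<n}|f_m|\le\omega$. On this event,
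$$\|G_{n-1}x_{n-1}\|^2=\frac{|\operatorname{Im}x_{n-1}^HG_{n-1}x_{n-1}|}{\operatorname{Im}z_{n-1}}\le CN\psi_n^2 .$$
Since $|z_n-z_{n-1}|\le C/N\ll\operatorname{Im}z_n$, the same bound holds with $Q_n$ or $Q_n^H$ in place of $G_{n-1}$. Hence $\zeta_n=I_n(|\alpha_n|+|\beta_n|)/\psi_n$ is conditionally sub-Gaussian, and w.o.p. all $\zeta_n^2\le N^{\tau/10}$.

Multiply (8) by $I_n$ and consider partial sums of its three terms.

- For the first, Lemma 1 with $a_n=|p_n|\psi_n$ and $a_n'=\psi_n^2$ gives the bound $N^{\tau/5}\psi_N$ w.o.p.
- By (10), the second contributes at most $CN^{\tau/5}\sum\psi_n(\psi_n^2+|p_n|^2)\le CN^{\tau/5}\psi_N$.
- The third contributes at most $C\sum\psi_n^2/(N\operatorname{Im}z_n)\le C\psi_N$.

The total is $o(\omega)$. By induction, all $I_n$ equal $1$ and $|f_N|\le\omega$.

Put $z=\phi(w)$. The net in Proposition 1 now has bounded size, and $F_0$ is Lipschitz, so w.o.p.
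$$\|F(z)-F_0(\sqrt c)\|\le C\omega. \tag{11}$$

*Step 3: counting.* Let $d=N^{-2/3-\tau}$. Call a real $x$ *admissible* if $|x-x_+|\le\omega^2$ and $|x-\ell_j|\ge d$ for all $j$. Since $|z-x_+|\asymp\operatorname{Im}z\asymp\omega^2=N^{3\tau}d$, an admissible $x$ satisfies
$$\left|\frac1{x-\ell_j}-\frac1{z-\ell_j}\right|\le CN^{3\tau}\frac{\operatorname{Im}z}{|z-\ell_j|^2}.$$
By (9), this gives $|q^H(F(x)-F(z))q|\le CN^{3\tau}|\operatorname{Im}q^HF(z)q|$. The matrix $F_0(\sqrt c)$ is Hermitian, so (11) implies
$$\|F(x)-F_0(\sqrt c)\|\le CN^{-1/3+4\tau}=o(N^{-1/3+\epsilon}).$$
Lemma 4 now yields $\#\{\hat\lambda_j>x\}=\#\{\ell_j>x\}+r$ for every admissible $x$.

Use (b) with $\tau'=\tau/4$. The points $x_++\omega^2$ and $\ell_1+d$ are admissible. So is some point of $[\ell_1-3N^{\tau/2}d,\ell_1)$, because the excluded part of this interval has length at most $2N^{\tau/2}d$. The counts at these three points prove the theorem. ∎

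## 5. CONSISTENCY OF THE IMPROVED SUBSPACE ESTIMATE

**Theorem 5** *Let $\delta\in(0,1/2]$. There are $C$ and an event $\mathcal E$ of overwhelming probability, not depending on $b$, such that whenever $\varepsilon_t\le1/C$,*
$$\mathbb P\left(\mathcal E\cap\{\lambda_K\ge\sqrt c+\delta\}\cap\{|\hat\eta-\eta|>C\varepsilon_t\}\right)\le2e^{-t}.$$

**Proof:** Let $\mathcal C$ be the positively oriented boundary of the rectangle $[\sqrt c+\delta/2,\lambda_++1]+i[-1,1]$. Let $\mathcal N$ be the closed $\delta/8$-neighbourhood of $\mathcal C$. Choose $U$ so that its range contains $b$. We work on the event where $\lambda_K\ge\sqrt c+\delta$, the bound of Proposition 1 holds on $\mathcal N$, and the bounds of Theorem 3 hold with $\delta/4$.

On $|w|>\sqrt c$, the map $\phi$ is conformal, and it is real only for real $w$. By Theorem 3, the curve $\phi(\mathcal C)$ encloses exactly the eigenvalues $\hat\lambda_1,\dots,\hat\lambda_K$, and $\|\hat G\|\le C$ on $\phi(\mathcal N)$.

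The matrix $\hat G(\phi(w))-G_N$ has bounded norm and rank at most $2K$. Lemma 3 therefore gives $\hat g(\phi(w))=g+O(\varepsilon_t)$ on $\mathcal N$. Since $\phi(w)/h^2-(1-c)/h=w$, we get $\hat w(\phi(w))=w+O(\varepsilon_t)$ there. By Cauchy's estimate, on $\mathcal C$,
$$\frac1{1-\hat g(\phi(w))}=h+O(\varepsilon_t),\qquad\frac d{dw}\hat w(\phi(w))=1+O(\varepsilon_t). \tag{12}$$

Next, the resolvent identity shows that $U^H\hat GU$ is the upper left block of $(I-FJ)^{-1}F$. We have $(F_0J)^2=\operatorname{diag}(\Gamma/w,\Gamma/w)$. Hence $(I-F_0J)^{-1}$ is bounded on $\mathcal C$, and the upper left block of $(I-F_0J)^{-1}F_0$ is $h^{-1}(w-\Gamma)^{-1}$. Proposition 1 gives
$$b^H\hat G(\phi(w))b=h^{-1}b^H(w-R)^{-1}b+O(\varepsilon_t),\qquad w\in\mathcal C. \tag{13}$$

It remains to locate the poles in (3). The function $1-\hat g$ increases on every real interval free of eigenvalues. By (12), it is positive at the two points $x_1<x_2$ where $\phi(\mathcal C)$ meets the real axis. It thus has no zero in $[x_1,\hat\lambda_K)$ or in $[x_2,\infty)$. So $\phi(\mathcal C)$ encloses exactly the poles omitted from (3).

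The rational function in (3) is equivalent to $1/z$ at infinity, so its residues sum to $1$. Changing variables and using (12) and (13), we find
$$1-\hat\eta=\frac1{2i\pi}\oint_{\mathcal C}b^H(w-R)^{-1}b\,dw+O(\varepsilon_t)=1-\eta+O(\varepsilon_t).\qquad∎$$

**Remark:** Consider a uniform linear array, with $b=\mathbf a(\theta)=M^{-1/2}(e^{im\theta})_{0\le m<M}$. Suppose that $K=o(N)$ and $\lambda_K\ge\sqrt c+\delta$. The error $\hat\eta(\theta)-\eta(\theta)$ is a trigonometric polynomial of degree less than $M$. By Bernstein's inequality, its sup norm $e$ is at most twice its largest modulus on $7M$ equispaced points. Theorem 5 with $t=3\log N$ then gives, with probability $1-O(N^{-2})$,
$$e\le C\sqrt{(K+\log N)/N}.$$

Suppose also that $\eta(\theta)\ge\mu\min(1,M^2(\theta-\theta_k)^2)$ on a closed interval around the DoA $\theta_k$, with $\mu>0$ fixed. A minimizer $\hat\theta_k$ of $\hat\eta$ on that interval satisfies $\eta(\hat\theta_k)\le e\min(2,M|\hat\theta_k-\theta_k|)$. Hence $M|\hat\theta_k-\theta_k|\le e/\mu$ as soon as $2e<\mu$, and the DoA error is a vanishing fraction of a beamwidth.

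## 6. OPTIMALITY OF THE RATE

The next result holds at any signal level, and uses only the Gaussian case.

**Theorem 6** *Let $0<\lambda_-<\lambda_+$. There is $\mu>0$, depending only on $\lambda_\pm$, such that the following holds for all $2\le K<M$.*

*(i) Every estimator satisfies $\sup_{\mathcal P_K}\mathbb P\big(|\tilde\eta-\eta|\ge\mu\sqrt{K/N}\big)\ge0.48$.*

*(ii) For every test of $\eta=0$ against $\eta\ge\mu K/N$ in $\mathcal P_K$, the two worst-case error probabilities sum to at least $0.96$. The sum is at least $1-o(1)$ as $K\to\infty$.*

**Proof:** We build two mixtures of models that generate the same law of $Y$ but different values of $\eta$. By a unitary change of coordinates, assume that $b$ is the first basis vector. Put $k=K-1$, $\omega=\sqrt{k/N}$ and $\lambda=(\lambda_-+\lambda_+)/2$. For a small $\epsilon\le1/40$, to be fixed below, put
$$\tau^2=\frac{\epsilon^2}{1+\lambda\epsilon^2},\qquad\rho=\lambda\tau^2,\qquad\Delta=\frac{\epsilon\tau\omega}{20},$$
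and choose $r_0\in[\Delta,\epsilon\tau]$.

*The construction.* Draw $\vartheta\sim\mathcal{CN}(0,\epsilon^2I_k/N)$ independently of the noise. For each sign, let
$$A_\pm=\begin{pmatrix}1&0\\0&I_k\\r_\pm&\vartheta^H\\0&0\end{pmatrix},\qquad r_\pm=r_0\mp\Delta,$$
where the last block has $M-K-1$ rows. The range of $A_\pm$ is the hyperplane of $\mathbb C^{K+1}$ with normal $(r_\pm,\vartheta,-1)$. Hence
$$\eta_\pm=\frac{r_\pm^2}{1+r_\pm^2+\|\vartheta\|^2}. \tag{14}$$

For $n\le k$, let $s_n$ be $\sqrt{\lambda N}$ times the $(n+1)$-th basis vector. Conjugate the first $k$ outputs of sensor $K+1$ and divide them by $\sqrt{\lambda N}$. This gives a vector $d$, equal to $\vartheta$ plus independent $\mathcal{CN}(0,I_k/(\lambda N))$ noise. The residual
$$\xi=\vartheta-\rho d$$
has law $\mathcal{CN}(0,\tau^2I_k/N)$. It is independent of $(y_1,\dots,y_k,v_K,\dots,v_N)$.

Feedback is used once. Set
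$$\nu=\pm\Delta\,\frac{\xi}{\|\xi\|^2},\qquad s_K=\sqrt{\lambda N}\,(1,\nu),\qquad s_n=0\quad(n>K).$$
For each fixed $\vartheta$, these signals are predictable. Since $\xi^H\nu=\pm\Delta$,
$$A_\pm s_K=\sqrt{\lambda N}\,\big(1,\ \nu,\ r_0+\rho\,d^H\nu,\ 0\big).$$
Thus $Y$ is the same function of $\nu$ and $(y_1,\dots,y_k,v_K,\dots,v_N)$ for both signs. The law of $\xi$ is symmetric, so *the law of $Y$ is exactly the same for both signs.*

*Membership in $\mathcal P_K$.* Let $\Omega$ be the event that $\|\vartheta\|\le10\epsilon\omega$ and $\|\xi\|\ge\tau\omega/20$. The variables $N\|\vartheta\|^2/\epsilon^2$ and $N\|\xi\|^2/\tau^2$ have the Gamma$(k,1)$ law. Such a variable exceeds $100k$ with probability at most $0.01$, and is below $k/400$ with probability at most $(e/400)^k$. Hence $\mathbb P(\Omega^c)\le0.02$. By the law of large numbers, $\mathbb P(\Omega^c)\to0$ as $K\to\infty$.

Replace $\nu$ by $0$ whenever $\|\xi\|<\tau\omega/20$. This rule is predictable, changes nothing on $\Omega$, and ensures that $\|\nu\|\le\epsilon$. If $\|\vartheta\|\le10\epsilon\omega$, the $K$ nonzero columns of $A_\pm S/\sqrt{\lambda N}$ form a matrix within $O(\epsilon)$ of an isometry in operator norm. Fix $\epsilon$ small enough, in terms of $\lambda_\pm$, that every such $\vartheta$ defines a model in $\mathcal P_K$.

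Before this modification, the two error probabilities of any test of the sign sum to $1$. Restrict to $\Omega$ and condition on $\vartheta$. The worst-case errors over the two families of models in $\mathcal P_K$ then sum to at least $1-2\mathbb P(\Omega^c)$.

*Separation of the values of $\eta$.* Note that $\omega^2\ge K/(2N)$. For (ii), take $r_0=\Delta$. By (14), $\eta_+=0$ and $\eta_-\ge\Delta^2$.

For (i), take $r_0=\epsilon\tau$, so that $r_\pm=r_0(1\mp\omega/20)$. Since $\|\vartheta\|^2\le\omega/10$, (14) gives
$$\frac{\eta_+}{1-\eta_+}\le r_0^2\left(1-\frac\omega{20}\right),\qquad\frac{\eta_-}{1-\eta_-}\ge r_0^2 .$$
The possible values of $\eta_+$ and $\eta_-$ are therefore separated by a deterministic interval of length at least $r_0^2\omega/80$. Comparing $\tilde\eta$ with the midpoint of this interval defines a test of the sign, and (i) follows. ∎

**Proof of Theorem 1:** The first inequality follows from Theorem 6(i). The second follows by clipping $\hat\eta$ to $[0,1]$. The third is trivial when $K/N$ exceeds a small constant. Otherwise, integrate the tail bound of Theorem 5 over $0\le t\le N/C$. The remaining probability is $O(1/N)$. ∎

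We finish by identifying the source of the loss. In the Gaussian case, feedback affects $\hat R$ only if it makes $R$ random. The next statement is a matrix form of the variance-spending argument for adaptive trials [20].

**Proposition 2** *In the Gaussian case, and for any $K$, suppose that $R$ is almost surely equal to a deterministic matrix. Then $\hat R$ has the same law as for deterministic signals with the same $R$.*

**Proof:** Let $T\succeq0$, $T'=T(I+T)^{-1}$ and $m_n=As_n$. A Gaussian integral gives
$$\mathbb E_n\exp\left(m_n^HT'm_n-y_n^HTy_n\right)=\det(I+T)^{-1}.$$
Multiplying over $n$ and conditioning successively, we obtain
$$\mathbb E\exp(-N\operatorname{Tr}T\hat R)=\det(I+T)^{-N}\exp(-N\operatorname{Tr}T'R).$$
This Laplace transform determines the law of $\hat R$, and it depends on the signals only through $R$. ∎

For such signals, the distributional results of [3, 6] hold unchanged, even when $K$ is proportional to $N$. This also explains the condition $\lambda_-<\lambda_+$ in Theorem 1, since equality forces $R=\lambda_-(I-\Pi)$.

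The lower bound concerns the general problem of estimating $b^H\Pi b$ with $A$ unrestricted. It does not exclude a better rate for methods that exploit a known array manifold.
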